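\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The cost of missing local bounds for nonlinear scale-free state synchronization of discrete-time multi-agent systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-time linear agents that are not asymptotically stable and know no bound on their in-degree. It is known that no linear time-invariant protocol synchronizes them on all directed networks with a spanning tree. We allow any deterministic non-collaborative protocol that is the same for all agents, with a common clock, unlimited memory and exact measurements. Its overshoot is the worst amplification of the disagreement over such networks of any size with in-degrees at most $d$.

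Synchronization with finite overshoot is possible exactly for stabilizable, detectable and neutrally stable agents. The least possible growth of the overshoot is linear in $d$. Even if $d$ is known, the product of the overshoot and the settling time on a single unit edge is at least of order $d$. For positively homogeneous protocols, overshoot $O(W(d))$ is achievable if and only if $W$ grows faster than every polynomial. The optimal settling time on a directed path with $k$ unit edges is then of order $k\sup_{d\ge1}d\,W(d)^{-1/k}$.
\end{abstract}

\section{Introduction}

A protocol for a multi-agent system (MAS) is called scale-free if it is designed from the agent model alone and synchronizes every network that contains a directed spanning tree. Such designs avoid the loss of stability that many fixed protocols suffer as the network grows \cite{tegling}. Linear scale-free protocols that use only relative output measurements were constructed in \cite{liu}.

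In discrete time, these protocols divide each measurement by a number that exceeds the weighted in-degree of the agent. Stoorvogel, Saberi and Liu \cite[Theorem 5]{source} proved that this \textbf{local bound} cannot be dropped. Without it, a linear time-invariant scale-free protocol exists only for asymptotically stable agents. They left conditions for nonlinear protocols with partial-state coupling to future work.

One might expect nonlinearity to remove the difficulty. Adaptive gains already replace network information in continuous time \cite{li,adaptive}. In discrete time, an agent could make a small move, watch its measurement respond, and infer its in-degree. In centralized optimization, adaptive step sizes do turn an exponential dependence on an unknown smoothness constant into a polynomial one \cite{yang}.

This raises the question of how much of the value of local bounds an arbitrary protocol can recover. We measure a protocol by its settling times and by its \textbf{overshoot} $M(d)$, the worst amplification of the disagreement over directed networks of any size with in-degrees at most $d$. Protocols are deterministic, non-collaborative and the same for all agents. They may use a common clock and exact measurements. For agents that are not asymptotically stable, we prove the following.
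\begin{itemize}
\item A scale-free protocol with finite overshoot exists if and only if the agents are stabilizable, detectable and neutrally stable. The least possible growth of $M(d)$ is linear. It is attained by a protocol under which every trajectory synchronizes exponentially.
\item A global bound cannot replace local bounds. Even a protocol designed with knowledge of $d$ needs at least a constant times $d/M(d)$ steps to settle two agents joined by a unit edge.
\item Suppose the protocol does not depend on the unit in which states are measured, that is, it is positively homogeneous. Then $M(d)=O(W(d))$ is achievable if and only if $W$ grows faster than every polynomial.
\item For such protocols, the optimal settling time on a directed path with $k$ edges of weight $a\le1$ is of order $(k/a)\sup_{d\ge1}d\,W(d)^{-1/k}$. One protocol attains this order for all $k$ and $a$.
\end{itemize}
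With local bounds, a linear protocol has bounded overshoot and settles a path of $k$ unit edges in $O(k)$ steps. Nonlinear protocols therefore overcome the impossibility result of \cite{source}, but none of them recovers this performance.

The lower bounds come from networks that an agent cannot tell apart in the time available. This method goes back to Angluin \cite{angluin}. The closest use in control that we know is by Farnam and Sarlette \cite{farnam}, who rule out string stability under disturbances for identical nonlinear controllers in a vehicle chain. Here there are no disturbances. We reproduce a given trajectory inside a larger network whose initial disagreement is much smaller.

Our constructions borrow two ideas. One is to lower a gain according to accumulated activity, as in AdaGrad \cite{duchi}. The other is to compute the consensus value from a locally observed linear recurrence \cite{sundaram,yuan}. We add tests by which an agent verifies that a move is safe in every network consistent with its measurements.

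\subsection*{Notation and background}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a vector or a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its entries or coefficients. A matrix $A$ is neutrally stable if $\sup_{t\ge0}\|A^t\|<\infty$. In that case $\mathcal X_0$ denotes the real invariant subspace of its eigenvalues on the unit circle. The restriction $A_0$ of $A$ to $\mathcal X_0$ has bounded positive and negative powers. Hence there is $\kappa\in(0,1]$ with
\begin{equation}\label{kappa}
\|A^tv\|\ge\kappa\|v\|\qquad(v\in\mathcal X_0,\ t\ge0).
\end{equation}

In a weighted directed graph, $a_{ij}\ge0$ is the weight of the edge from $j$ to $i$, and $a_{ii}=0$. The Laplacian $L=[\ell_{ij}]$ has $\ell_{ij}=-a_{ij}$ for $i\ne j$. Its diagonal entry $\ell_{ii}=\sum_ja_{ij}$ is the in-degree of $i$. A root is a node from which every node can be reached. We use the following standard facts about graphs with a root, that is, with a directed spanning tree \cite{berman,bullo}.
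\begin{itemize}
\item Zero is a simple eigenvalue of $L$, so $\R^N=\R\one\oplus\im L$. The other eigenvalues have positive real parts, the least of which we denote by $\lambda_*$.
\item The roots form a strongly connected set without incoming edges. There is $\pi\ge0$ with $\pi\T L=0$ and $\pi\T\one=1$, and it is positive exactly on the roots.
\item A principal submatrix of $L$ that omits a root has a nonnegative inverse. The matrix $(I+L/b)^{-1}$ is row stochastic for $b>0$.
\item Let all in-degrees be at most $d$. Then $I-\gamma L$ is row stochastic for $0\le\gamma\le1/d$, and every eigenvalue of $L$ satisfies $|\lambda|^2\le2d\re\lambda$.
\end{itemize}

\section{Multi-agent systems and protocols without local bounds}

We consider $N\ge2$ identical agents
\begin{equation}\label{agent}
x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad y_i(t)=Cx_i(t),\qquad t=0,1,\ldots,
\end{equation}
with $x_i(t)\in\R^n$. The only signal available to agent $i$ is
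\[
\zeta_i(t)=\sum_j a_{ij}\bigl(y_i(t)-y_j(t)\bigr).
\]

\begin{definition}
A \textbf{protocol} is a sequence of maps $F_t$ with $F_t(0,\ldots,0)=0$, used by every agent as
\begin{equation}\label{protocol}
u_i(t)=F_t\bigl(\zeta_i(0),\ldots,\zeta_i(t)\bigr).
\end{equation}
It is \textbf{unit-free} if $F_t(c\,\zeta)=c\,F_t(\zeta)$ for all $t$, all histories $\zeta$ and all $c>0$.
\end{definition}

No continuity is assumed. The condition $F_t(0,\ldots,0)=0$ loses no generality, because an input common to all agents changes no difference of states. Any deterministic dynamic or adaptive controller with a fixed initial state has the form \eqref{protocol}. Unlike \cite{source}, we do not ask for convergence from arbitrary controller states. The unit-free protocols include all linear ones, time-varying or not. They also include those that adapt a gain to signs or ratios of past measurements.

\begin{definition}
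For $d\ge1$, let $\mathbb G^N(d)$ be the set of graphs on $N$ nodes that contain a directed spanning tree and have all in-degrees at most $d$. The \textbf{disagreement} is $\Delta(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$.

The \textbf{overshoot} $M(d)\in[1,\infty]$ of a protocol is the supremum of $\Delta(t)/\Delta(0)$ over all $N$, all graphs in $\mathbb G^N(d)$, all initial conditions with $\Delta(0)>0$, and all $t\ge0$.

The \textbf{settling time} $T(\mathcal G,\varepsilon)$ on a graph $\mathcal G$ is the least $T$, possibly infinite, such that $\Delta(t)\le\varepsilon\Delta(0)$ for all $t\ge T$ and all initial conditions.
\end{definition}

Throughout, $W:[1,\infty)\to[1,\infty)$ is a given function with $W(1)=1$.

\begin{problem}\label{p1}
The \textbf{scale-free state synchronization problem with overshoot $W$} is to find a protocol with two properties. First, $\Delta(t)\to0$ for every graph with a directed spanning tree and every initial condition. Second, there is a constant $K$ with $M(d)\le KW(d)$ for all $d\ge1$.
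\end{problem}

\begin{problem}\label{p2}
The \textbf{unit-free} version of this problem is to solve Problem \ref{p1} with a unit-free protocol.
\end{problem}

We denote by $\mathcal P_{k,a}$ the directed path $0\to1\to\cdots\to k$ with all weights equal to $a$. Its nonzero Laplacian eigenvalues all equal $a$.

It is convenient to introduce the forced response and the initial relative state,
\[
X_i(t)=x_i(t)-A^tx_i(0),\qquad \theta_i=\sum_j\ell_{ij}x_j(0).
\]
Then $X_i(t)$ is a fixed linear function of $u_i(0),\ldots,u_i(t-1)$, and
\begin{equation}\label{meas}
\zeta_i(t)=CA^t\theta_i+C\sum_ja_{ij}\bigl(X_i(t)-X_j(t)\bigr).
\end{equation}

\section{Results for general protocols}

We first bound how fast any protocol with finite overshoot can move an agent. This gives necessary conditions for Problem \ref{p1}, which we then show to be sufficient.

\subsection{Necessary conditions}

\begin{theorem}\label{t1}
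Consider the agents \eqref{agent}.
\begin{description}
\item[Part 1:] Suppose that a protocol has $M(d)<\infty$ for one value of $d$. Then $\|A^t\|\le M(d)$ for all $t$. On every graph with a directed spanning tree and in-degrees at most $d/2$, every trajectory satisfies
\begin{equation}\label{speed}
\|X_i(t)\|\le\frac{6M(d)\,t}{d}\,\max_j\|\theta_j\|.
\end{equation}
\item[Part 2:] Suppose in addition that the agents are not asymptotically stable and that this graph has a real Laplacian eigenvalue $\lambda>0$. Then
\begin{equation}\label{product}
T(\mathcal G,\kappa/2)\,M(d)\ge\frac{\kappa\,d}{24\lambda}.
\end{equation}
\item[Part 3:] Problem \ref{p1} is solvable only if the agents are asymptotically stable or the following conditions hold:
\begin{enumerate}
\item the agents are stabilizable and detectable,
\item the agents are neutrally stable,
\item $\inf_{d\ge1}W(d)/d>0$.
\end{enumerate}
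\end{description}
\end{theorem}

\begin{remark}
Parts 1 and 2 involve a single value of $d$, so they also apply to protocols designed for a known global bound $d$. Neutral stability is necessary here for all MIMO agents, in contrast with \cite[Example 1]{source}, because we require a finite overshoot.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Part 1.} Fix the graph $\mathcal G$, a trajectory and a time $t\ge1$. Put $b=d/2$ and $\bar\theta=\max_j\|\theta_j\|$.

Build a larger network from layers $0,\ldots,t$, each a copy of $\mathcal G$. For $j\ge1$, give agent $i$ of layer $j$ an extra incoming edge of weight $b$ from agent $i$ of layer $j-1$. This network has a directed spanning tree and in-degrees at most $d$. With $R=(I+L/b)^{-1}$, give layer $j$ the stacked initial state
\begin{equation}\label{layers}
x^{(j)}(0)=\bigl((I-R^j)\otimes I\bigr)x(0)=\frac1b\sum_{l=1}^j(R^l\otimes I)\,\theta .
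\end{equation}
Layer $0$ starts at zero and stays there. For $j\ge1$ we have
\[
L(I-R^j)+b\,(R^{j-1}-R^j)=L .
\]
So agent $i$ has the initial relative state $\theta_i$ in every layer $j\ge1$.

We claim that $X_i^{(j)}(s)=X_i(s)$ whenever $s\le j$. This is clear for $s=0$. Suppose it holds up to time $s$, and let $j\ge s+1$. Up to time $s$, layers $j$ and $j-1$ both have the original forced responses. The extra edge therefore contributes nothing to the sum in \eqref{meas}, and layer $j$ has the original measurements. It thus applies the original inputs up to time $s$, which proves the claim at time $s+1$.

Since $R$ is row stochastic, \eqref{layers} shows that every initial state in the large network has norm at most $2t\bar\theta/d$. Its initial disagreement is at most $4t\bar\theta/d$. Comparison with layer $0$ gives $\|x_i^{(t)}(t)\|\le4M(d)t\bar\theta/d$. Hence
\begin{equation}\label{prelim}
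\|X_i(t)\|=\|x_i^{(t)}(t)-A^tx_i^{(t)}(0)\|\le\bigl(4M(d)+2\|A^t\|\bigr)\,t\bar\theta/d .
\end{equation}

Apply this to $\mathcal P_{1,a}$ with $x_0(0)=0$ and an arbitrary $x_1(0)=v$. Here $\bar\theta=a\|v\|$, so $X_1(t)\to0$ as $a\to0$. Since $\|A^tv+X_1(t)\|\le M(d)\|v\|$, we obtain $\|A^t\|\le M(d)$. Now \eqref{prelim} gives \eqref{speed}.

\emph{Part 2.} By Part 1, $A$ is neutrally stable. Since it is not asymptotically stable, there is a nonzero $v\in\mathcal X_0$. Let $w$ be a real eigenvector of $L$ for $\lambda$, and take $x_i(0)=w_iv$. From $\pi\T w=0$ we get $\min_iw_i\le0\le\max_iw_i$, so $\bar\theta\le\lambda\Delta(0)$. By \eqref{kappa} and \eqref{speed},
\begin{equation}\label{slow}
\Delta(t)\ge\bigl(\kappa-12M(d)\lambda t/d\bigr)\Delta(0),
\end{equation}
which implies \eqref{product}.

\emph{Part 3.} Uncontrollable modes evolve freely, and unobservable initial differences produce no input. This gives the first condition. The second follows from Part 1.

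For the third, use the trajectory of Part 2 on $\mathcal P_{1,1}$, which does not depend on $d$. It satisfies $\Delta(t_0)\le\kappa\Delta(0)/2$ at some time $t_0$. Then \eqref{slow} gives $M(d)\ge\kappa d/(24t_0)$ for all $d\ge2$.
\end{proof}

\begin{remark}
The excursions are also large in absolute terms. Take a synchronizing trajectory on $\mathcal P_{1,1}$ with $x_0(0)=0$ and a large $x_1(0)=v\in\mathcal X_0$. Fix $t$ with $\|X_1(t)\|\ge\kappa\|v\|/2$, and let $b\to\infty$ in the layered network. An arbitrarily small initial disagreement then produces an arbitrarily large one.
\end{remark}

\subsection{Sufficient conditions}

\begin{theorem}\label{t2}
Suppose that the agents are
\begin{enumerate}
\item stabilizable and detectable,
\item neutrally stable.
\end{enumerate}
Then there is a protocol with $M(d)\le Kd$ for all $d\ge1$, where $K$ depends only on the agent model, under which $\Delta(t)\to0$ exponentially on every graph with a directed spanning tree. The rate and the prefactor may depend on the graph and the initial condition. In particular, the conditions in Part 3 of Theorem \ref{t1} are sufficient.
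\end{theorem}

For asymptotically stable agents we take $u_i=0$. For the others, the next lemma reduces the design to the single integrator $A=B=C=1$.

\begin{lemma}\label{reduce}
Let the agents satisfy the conditions of Theorem \ref{t2}, with $\mathcal X_0\ne\{0\}$. Every protocol for single integrators yields a protocol for \eqref{agent} that simulates $\dim\mathcal X_0$ single-integrator networks on the same graph. If $\delta(\tau)$ is the largest of their disagreements at step $\tau$, then
\[
\delta(0)\le K\Delta(0),\qquad
\Delta(t)\le K\bigl(\varrho^t\Delta(0)+\delta(\tau)+\delta(\tau+1)\bigr),\quad \tau=\lfloor t/(2n)\rfloor .
\]
The constants $K$ and $\varrho\in(0,1)$ depend only on the agent model. A unit-free protocol yields a unit-free protocol.
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projection of $A$ onto $\mathcal X_0$. By detectability, the unobservable subspace lies in $\ker\Pi$. By stabilizability, $\mathcal X_0$ lies in the reachable subspace. So there are matrices $O_s$ and $G_s$ with
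\[
\sum_{s=0}^{n-1}O_sCA^s=\Pi,\qquad\sum_{s=0}^{n-1}A^{n-1-s}BG_s=\Pi .
\]
Put $z_i(\tau)=A_0^{-2n\tau}\Pi x_i(2n\tau)$. Starting at time $2n\tau$, all agents apply zero input for $n$ steps. Agent $i$ computes
\[
A_0^{-2n\tau}\sum_{s=0}^{n-1}O_s\zeta_i(2n\tau+s)=\sum_j\ell_{ij}z_j(\tau).
\]
It feeds each coordinate of this vector, in a fixed basis of $\mathcal X_0$, to a copy of the given protocol. The outputs form a vector $\nu_i(\tau)\in\mathcal X_0$. The agent then applies
\[
u_i(2n\tau+n+s)=G_sA^{2n(\tau+1)}\nu_i(\tau),\qquad s=0,\ldots,n-1 .
\]
This gives $z_i(\tau+1)=z_i(\tau)+\nu_i(\tau)$ and $(I-\Pi)x_i(2n\tau)=A^{2n\tau}(I-\Pi)x_i(0)$. Within a period, $x_i(t)$ is therefore $A^t(I-\Pi)x_i(0)$ plus a linear function of $z_i(\tau)$ and $z_i(\tau+1)$. This function is the same for all agents and is bounded uniformly in $t$. The estimates follow. All added operations are linear, which gives the last statement.
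\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By Lemma \ref{reduce} it suffices to treat single integrators. Write $x=x(0)$ and $\Delta_0=\Delta(0)$.

\emph{The protocol.} Time is divided into rounds $r=1,2,\ldots$ of two steps each. Agent $i$ starts round $r$ at a position $p_i(r)$, with $p(1)=x$, and measures $e_i(r)=(Lp(r))_i$. In the first step it moves by $2^{-r}\psi_i$, where $\psi_i\in\{-1,0,1\}$. The change in its measurement reveals $(L\psi)_i$. In the second step it moves to $p_i(r+1)$.

The probes $\psi$ are used to run tests $m=1,2,\ldots$ one after another. Test $m$ has two phases.
\begin{enumerate}
\item Let $\sigma_i=\sign(Lx)_i$ and $S_0=\{i:|(Lx)_i|\ge2^{-m}\}$. For $s=1,\ldots,2\cdot32^m$, use one round with $\psi_i=\sigma_i$ on $S_{s-1}$ and $\psi_i=0$ elsewhere, and put
\[
S_s=\{i\in S_{s-1}:\sigma_i(L\psi)_i\le2^m\}.
\]
The agents in the last set receive \emph{permit} $m$.
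\item For $m$ further rounds, $\psi$ is the indicator of the agents that have received permit $m$. Any other agent that observes $(L\psi)_i\ne0$ receives it too.
\end{enumerate}
Each agent can decide its own membership in these sets from its measurements.

Let $\gamma_m=64^{-m}/4$, and let $\Lambda_i(r)=\sum_{r'<r}|p_i(r'+1)-p_i(r')|$ be the distance travelled. In round $r$, agent $i$ discards for good every permit $m$ that it holds and for which
\begin{equation}\label{discard}
\Lambda_i(r)+\gamma_m|e_i(r)|>16^m .
\end{equation}
It sets $g_i(r)=\gamma_m$ for its smallest remaining permit $m$, or $g_i(r)=0$ if it has none. Then
\[
p_i(r+1)=p_i(r)-g_i(r)e_i(r).
\]

\emph{What a permit guarantees.} Let the graph belong to $\mathbb G^N(d)$. We show that if any agent receives permit $m$, then
\begin{equation}\label{permit}
\gamma_md\le\tfrac12\qquad\text{or}\qquad16^m\le d\Delta_0 .
\end{equation}
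Some agent survives the first phase of test $m$. By symmetry, suppose that its sign is $+1$. Let $S_s^+=\{i\in S_s:\sigma_i=1\}$ and $\xi_s=\min_{i\in S_s^+}x_i$. The numbers $\xi_s$ are nondecreasing.

Let $i$ attain $\xi_s$, with $s\ge1$. The total weight of its edges from outside $S_{s-1}^+$ is at most $(L\psi)_i\le2^m$. Therefore
\[
2^{-m}\le\sum_ja_{ij}(x_i-x_j)\le d\,(\xi_s-\xi_{s-1})+2^m\Delta_0 .
\]
Summing over $s$ gives $2\cdot16^m\le(d+2\cdot64^m)\Delta_0$. If $d\le2\cdot64^m$, the first alternative in \eqref{permit} holds. Otherwise the second one does.

\emph{Overshoot.} By \eqref{discard} and \eqref{permit}, each new position $p_i(r+1)$ is either a convex combination of the $p_j(r)$ or lies within $d\Delta_0$ of $x_i$. By induction, all $p_i(r)$ lie in $[\min_jx_j-d\Delta_0,\ \max_jx_j+d\Delta_0]$.

A nonzero probe occurs in test $m$ only if $S_0\ne\emptyset$, and its size is then $2^{-r}\le2^{-m}\le d\Delta_0$. Hence $M(d)\le1+4d$.

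\emph{The gains.} Fix a trajectory. From now on, the positive constants $c$, $K$ and $E$ may depend on it. By the previous step, $|e_i(r)|\le E$ for all $i$ and $r$.

Call agent $i$ active if it can be reached from some $j$ with $(Lx)_j\ne0$, where $j=i$ is allowed. Inactive agents have only inactive in-neighbors. They never move, and they have $e_i(r)=0$ for all $r$.

For large $m$, the set $S_0$ contains every $j$ with $(Lx)_j\ne0$. Nobody is eliminated once $2^m\ge2d$, and the second phase reaches every active agent once $m\ge N$. So every active agent receives all sufficiently large permits.

Test $m+1$ ends by round $4\cdot32^{m+1}$. Moves made with permits below $m$ have total length at most $16^{m-1}$, and every other move has length at most $\gamma_mE$. Until test $m+1$ ends, the left side of \eqref{discard} is thus at most $16^{m-1}+32E\,2^{-m}$. For large $m$, permit $m$ is therefore kept until permit $m+1$ arrives. Consequently, from some round on, the gain of every active agent is positive and nonincreasing.

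An agent that uses a large permit $m$ has discarded permit $m-1$, so $1+\Lambda_i(r)\ge16^{m-1}$. Hence, for active agents and large $r$,
\begin{equation}\label{gain}
g_i(r)\ge c\,(1+\Lambda_i(r))^{-3/2}.
\end{equation}
By \eqref{discard}, $g_i(r)\to0$ whenever $\Lambda_i(r)\to\infty$.

\emph{All distances are bounded.} Suppose that $J=\{i:\Lambda_i(r)\to\infty\}$ is not empty. Put $\nu_i=-g_ie_i$, so that $e(r+1)=e(r)+L\nu(r)$. We consider rounds so late that the previous step applies and $g_id\le1/2$ for $i\in J$.

Suppose first that $J$ omits a root. The principal submatrix $L_J$ then has a nonnegative inverse. Put $w\T=\one\T L_J^{-1}\ge0$ and $G_J=\operatorname{diag}(g_i)_{i\in J}$. The matrix $I-L_JG_J$ is nonnegative. With entrywise absolute values, we get
\[
w\T|e_J(r+1)|\le w\T|e_J(r)|-\sum_{i\in J}|\nu_i(r)|+K\sum_{i\notin J}|\nu_i(r)| .
\]
The last term is summable in $r$. So $\sum_r|\nu_i(r)|<\infty$ for $i\in J$, a contradiction.

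Suppose next that $J$ contains all roots. The roots evolve autonomously, and we restrict all vectors and sums to them. Put
\[
V=\sum_i\pi_ig_ie_i^2,\qquad
Q=\sum_{i,j}\pi_ia_{ij}(\nu_i-\nu_j)^2=2\sum_i\pi_i\nu_i(L\nu)_i ,
\]
where the last equality uses $\pi\T L=0$. The gains are nonincreasing, and $(L\nu)_i^2\le d\sum_ja_{ij}(\nu_i-\nu_j)^2$. Hence
\[
V(r+1)\le\sum_i\pi_ig_i\bigl(e_i+(L\nu)_i\bigr)^2\le V(r)-\tfrac12Q(r).
\]
Since $\pi\T e=0$, the vector $\nu$ has both a nonnegative and a nonpositive entry. Strong connectivity then gives $Q\ge c\|\nu\|_1^2$. With $\Lambda=\sum_i\Lambda_i$, inequality \eqref{gain} gives $V=\sum_i\pi_i\nu_i^2/g_i\le K(1+\Lambda)^{3/2}\|\nu\|_1^2$. Combining these bounds,
\[
\sqrt{V(r)}-\sqrt{V(r+1)}\ge c\,\frac{\Lambda(r+1)-\Lambda(r)}{(1+\Lambda(r))^{3/4}}
\ge c\int_{\Lambda(r)}^{\Lambda(r+1)}\frac{ds}{(1+s)^{3/4}} .
\]
The left side is summable in $r$ and the right side is not. This is again a contradiction.

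\emph{Convergence.} All $\Lambda_i$ are bounded. By \eqref{gain}, each active gain takes finitely many values, so it is eventually a positive constant. Since $\sum_rg_i|e_i|<\infty$, we have $e(r)\to0$. From some round on, $e(r)$ solves a linear time-invariant recursion, so it tends to zero exponentially. As $\ker L=\R\one$, so does the disagreement of $p(r)$. The probes have size at most $2^{-r}$, which completes the proof.
\end{proof}

\section{Results for unit-free protocols}

The protocol of Theorem \ref{t2} compares measurements and distances with fixed numbers. We now show that without a preferred scale no polynomial overshoot is possible. The relevant quantities are
\[
\Theta_k=\sup_{d\ge1}\,d\,W(d)^{-1/k}\in[1,\infty],\qquad k=1,2,\ldots
\]
They are all finite exactly when $W$ grows faster than every polynomial, and then
\begin{equation}\label{theta}
(d/\Theta_k)^k\le W(d)\qquad(d\ge1,\ k\ge1).
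\end{equation}

\subsection{Necessary conditions}

\begin{theorem}\label{t3}
Consider agents \eqref{agent} that are not asymptotically stable.
\begin{description}
\item[Part 1:] Suppose that a unit-free protocol has $M(d)<\infty$. On $\mathcal P_{k,a}$ with $0<a\le d$, let $x_0(0)=0$ and $x_1(0)=\cdots=x_k(0)=v$. Then, for all $t$,
\begin{equation}\label{cone}
\|X_k(t)\|\le2M(d)\Bigl(\frac{2e\,a\,t}{k\,d}\Bigr)^k\|v\| .
\end{equation}
\item[Part 2:] Problem \ref{p2} is solvable only if
\begin{enumerate}
\item the agents are stabilizable and detectable,
\item the agents are neutrally stable,
\item $\Theta_k<\infty$ for every $k$.
\end{enumerate}
Every solution with $M(d)\le KW(d)$ for all $d\ge1$ satisfies
\begin{equation}\label{pathlow}
T(\mathcal P_{k,a},\kappa/2)\ge\frac{\kappa}{8eK}\cdot\frac{k\,\Theta_k}{a}\qquad(k\ge1,\ 0<a\le1).
\end{equation}
\end{description}
\end{theorem}

\begin{remark}
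For every $W$ we have $\Theta_k\to\infty$, since $\liminf_k\Theta_k\ge d$ for each $d$. So no solution of Problem \ref{p2} settles unit paths in time proportional to their length, however large $W$ is.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t3}]
\emph{Part 1.} Recall from Theorem \ref{t1} that $\|A^t\|\le M(d)$. On the path, $\theta_1=av$ and all other $\theta_l$ vanish. Agent $0$ stays at zero, and induction on $l$ gives $X_l(s)=0$ for $s<l$. We may therefore assume $t\ge k$. Put
\[
b=d/2,\qquad w=kb/t\le b .
\]
The right side of \eqref{cone} equals $2M(d)(ea/w)^k\|v\|$. We always have $\|X_k(t)\|\le2M(d)\|v\|$, so we may also assume $w\ge a$.

We construct a grid that carries scaled copies of this trajectory. It has a root at rest at zero and agents $(l,j)$ for $1\le l\le k$ and $1\le j\le t$. The labels $(0,j)$ and $(l,0)$ denote the root. Agent $(l,j)$ has an edge of weight $w$ from $(l-1,j)$ and an edge of weight $b$ from $(l,j-1)$. For $(1,1)$ the two edges merge. All in-degrees are at most $w+b\le d$.

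Define
\[
\beta=\frac{b}{b+w-a}\in(0,1],\qquad c_{l,j}=\beta^j\,(w/a)^{l-1}\qquad(l,j\ge0).
\]
These positive numbers satisfy
\begin{equation}\label{tilt}
w\,c_{l-1,j}=a\,c_{l,j},\qquad (w+b)\,c_{l,j}-b\,c_{l,j-1}=a\,c_{l,j}.
\end{equation}
Give agent $(l,j)$ the initial state $\xi_{l,j}v$, where $\xi=0$ at the root and
\[
(w+b)\,\xi_{l,j}=w\,\xi_{l-1,j}+b\,\xi_{l,j-1}+
\begin{cases}a\beta^j,&l=1,\\0,&l>1.\end{cases}
\]
Its initial relative state is then $c_{l,j}\theta_l$. By induction, $0\le\xi_{l,j}\le a/w$. So the initial disagreement of the grid is at most $(a/w)\|v\|$.

We claim that $X_{l,j}(s)=c_{l,j}X_l(s)$ whenever $s\le j$. Both sides vanish if $s=0$ or $l=0$. Suppose that the claim holds up to time $s$, and let $l\ge1$ and $j\ge s+1$. For $s'\le s$, equations \eqref{meas} and \eqref{tilt} give
\[
\zeta_{l,j}(s')=c_{l,j}\Bigl(CA^{s'}\theta_l+aC\bigl(X_l(s')-X_{l-1}(s')\bigr)\Bigr)=c_{l,j}\,\zeta_l(s').
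\]
The protocol is unit-free, so $u_{l,j}(s')=c_{l,j}u_l(s')$ for $s'\le s$. This proves the claim at time $s+1$.

Comparing agent $(k,t)$ with the root at time $t$ yields
\[
\beta^t(w/a)^{k-1}\|X_k(t)\|\le\bigl(M(d)+\|A^t\|\bigr)(a/w)\|v\| .
\]
Since $\beta^{-t}\le e^{tw/b}=e^k$, this proves \eqref{cone}.

\emph{Part 2.} The first two conditions follow from Theorem \ref{t1}. Take a nonzero $v\in\mathcal X_0$ and $a\le1$ in Part 1. Since the protocol synchronizes, there are times $t$ with $\Delta(t)\le\kappa\|v\|/2$. At any such time, \eqref{kappa} gives $\|X_k(t)\|\ge\kappa\|v\|/2$. By \eqref{cone}, for every $d\ge1$,
\[
t\ge\frac{kd}{2ea}\Bigl(\frac{\kappa}{4KW(d)}\Bigr)^{1/k}\ge\frac{\kappa}{8eK}\cdot\frac ka\,d\,W(d)^{-1/k},
\]
where we used $\kappa\le1\le K$. Taking the supremum over $d$ proves both $\Theta_k<\infty$ and \eqref{pathlow}.
\end{proof}

\subsection{Sufficient conditions}

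\begin{theorem}\label{t4}
Problem \ref{p2} is solvable if the three conditions in Part 2 of Theorem \ref{t3} hold. More precisely, there is a unit-free protocol with $M(d)\le KW(d)$ such that, on every graph in $\mathbb G^N(d)$ and for all initial conditions,
\begin{equation}\label{upper}
\Delta(t)\le KW(d)\,\varrho^t\Delta(0)\qquad\text{for all }\ t\ge K(N-1)\,\frac{\max\{d,\Theta_{N-1}\}}{\lambda_*}.
\end{equation}
The constants $K$ and $\varrho\in(0,1)$ depend only on the agent model.
\end{theorem}

\begin{remark}
For $\mathcal P_{k,a}$ with $a\le1$, take $d=1$ and $\lambda_*=a$. Then \eqref{upper} gives $T(\mathcal P_{k,a},\varepsilon)\le K_\varepsilon k\Theta_k/a$ for each $\varepsilon>0$. This matches \eqref{pathlow} up to a factor independent of $k$ and $a$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t4}]
For asymptotically stable agents take $u_i=0$. Otherwise, by Lemma \ref{reduce}, it suffices to treat single integrators. Write $x=x(0)$, $\Delta_0=\Delta(0)$ and $x^*=\pi\T x$.

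\emph{The protocol.} Put $v_{i,j}=(L^jx)_i$ for $j\ge1$. Agent $i$ starts round $m=1,2,\ldots$ at $x_i+Z_i(m)$, knowing $v_{i,1},\ldots,v_{i,m}$. Here $Z_i(1)=0$. In the first step of the round it moves by $(4\Theta_m)^{-m}v_{i,m}$. The change in its measurement reveals $v_{i,m+1}$. In the second step it moves to $x_i+Z_i(m+1)$.

For $m\ge2$, the displacement $Z_i(m)$ is obtained from an estimate and a radius. For the estimate, let $r=\lfloor m/2\rfloor$ and consider the linear equations
\begin{equation}\label{hankel}
v_{i,j}+\sum_{l=1}^r\alpha_l\,v_{i,j+l}=0,\qquad j=1,\ldots,r .
\end{equation}
If they are solvable, take the solution of least norm and put $\hat Z_i(m)=\sum_{l=1}^r\alpha_lv_{i,l}$. Otherwise put $\hat Z_i(m)=0$.

For the radius, note that agent $i$ can compute
\[
z_i^q(s)=\Bigl(\bigl(I-\tfrac1{2q}L\bigr)^sx-x\Bigr)_i=\sum_{j=1}^s\binom sj(-2q)^{-j}v_{i,j}
\]
for all $q\ge1$ and $s\le m$. This is how far it would have moved in $s$ steps if all agents had used the gain $1/(2q)$. Define
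\[
\rho_i(m,d')=\sup_{q\ge d',\ 0\le s\le m}|z_i^q(s)|,\qquad
R_i(m)=2\inf_{d'\ge1}W(d')\,\rho_i(m,d').
\]
Let $Z_i(m)$ be the point of $[-R_i(m),R_i(m)]$ nearest to $\hat Z_i(m)$. Multiplying all measurements by $c>0$ leaves the solutions of \eqref{hankel} unchanged, and it multiplies $\hat Z_i$, $R_i$ and the probes by $c$. So the protocol is unit-free.

\emph{Overshoot.} Let the graph belong to $\mathbb G^N(d)$. For $q\ge d$, the matrix $I-L/(2q)$ is row stochastic. Hence $\rho_i(m,d)\le\Delta_0$ and $|Z_i(m)|\le2W(d)\Delta_0$.

Moreover, $|v_{i,m}|\le(2d)^m\Delta_0$. By \eqref{theta}, the probe in round $m$ has size at most $2^{-m}W(d)\Delta_0$. It follows that $M(d)\le6W(d)$.

\emph{The estimate becomes exact.} Put $k=N-1$, and let $\lambda_1,\ldots,\lambda_k$ be the nonzero eigenvalues of $L$, with multiplicity. Put $v_{i,0}=x_i-x^*$. Since $x-x^*\one\in\im L$, the sequence $(v_{i,j})_{j\ge0}$ satisfies the linear recurrence with characteristic polynomial $\prod_{l=1}^k(1-\lambda/\lambda_l)$. So \eqref{hankel} is solvable when $r\ge k$.

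For any solution, the sequence $v_{i,j}+\sum_l\alpha_lv_{i,j+l}$, $j\ge0$, satisfies the same recurrence and vanishes for $j=1,\ldots,k$. The constant coefficient of the recurrence is $1$, so the sequence also vanishes for $j=0$. Thus
\begin{equation}\label{exact}
\hat Z_i(m)=x^*-x_i\qquad(m\ge2k).
\end{equation}

\emph{The radius becomes large enough.} Put
\[
d_0=\max\{d,2\Theta_k\},\qquad h=\lceil16d_0/\lambda_*\rceil,
\]
and let $m\ge2kh$. We show that $|x^*-x_i|\le2W(d')\rho_i(m,d')$ for every $d'\ge1$.

Take $q=\max\{d',d_0\}$ and $D=(I-L/(2q))^h$. From $|\lambda_l|^2\le2q\re\lambda_l$ we get $|1-\lambda_l/(2q)|^2\le1-\lambda_*/(2q)$. So the eigenvalues $\mu_1,\ldots,\mu_k$ of $D$ on $\im L$ satisfy
\[
|\mu_l|\le\mu:=e^{-4d_0/q}.
\]
Let $\chi(y)=\sum_l\chi_ly^l$ be any multiple of $\prod_l(y-\mu_l)$ with $\chi(1)=1$ and degree at most $2k$. By the Cayley--Hamilton theorem, $\chi(D)x=x^*\one$. Therefore
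\begin{equation}\label{chi}
|x^*-x_i|=\Bigl|\sum_l\chi_l\,z_i^q(lh)\Bigr|\le\|\chi\|_1\,\rho_i(m,d').
\end{equation}
It remains to find such a $\chi$ with $\|\chi\|_1\le2W(d')$.

If $d'\ge d_0$, take $\chi(y)=\prod_l(y-\mu_l)/(1-\mu_l)$. Using $\coth s\le1+1/s$ for $s>0$, then $d'\ge d_0\ge2\Theta_k$, and finally \eqref{theta}, we find
\[
\|\chi\|_1\le\Bigl(\frac{1+\mu}{1-\mu}\Bigr)^k=\coth^k\frac{2d_0}{d'}\le\Bigl(1+\frac{d'}{2d_0}\Bigr)^k\le\Bigl(\frac{d'}{\Theta_k}\Bigr)^k\le W(d').
\]

If $d'<d_0$, then $\mu=e^{-4}$. Let $\phi$ be the remainder of $y^{2k}$ modulo $\prod_l(y-\mu_l)$. In Newton's form,
\[
\phi(y)=\sum_{l=0}^{k-1}f_l\prod_{j=1}^l(y-\mu_j),
\]
where the divided difference $f_l$ is the sum of all $\binom{2k}l$ monomials of degree $2k-l$ in $\mu_1,\ldots,\mu_{l+1}$. Hence
\[
\|\phi\|_1\le\sum_{l<k}\binom{2k}l\mu^{2k-l}2^l\le(9\mu)^k\le\tfrac13 .
\]
The polynomial $\chi(y)=(y^{2k}-\phi(y))/(1-\phi(1))$ thus has $\|\chi\|_1\le2\le2W(d')$.

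\emph{Settling.} By \eqref{exact} and \eqref{chi}, $Z_i(m)=x^*-x_i$ for all $m\ge2kh$. In these rounds only the probes separate the agents, so the disagreement is at most $2^{1-m}W(d)\Delta_0$. Since $\lambda_*\le2d\le2d_0$, we have $h\le36\max\{d,\Theta_k\}/\lambda_*$. Each round takes two steps, and Lemma \ref{reduce} now gives \eqref{upper}.
\end{proof}

\section{Examples}

We illustrate the results with single integrators, for which $\kappa=1$.

\subsection{Local bounds and a global bound}

With local bounds $q_i>\ell_{ii}$, the law $u_i=-\zeta_i/(1+q_i)$ never increases the disagreement. With $q_i=2$, it halves the disagreement on $\mathcal P_{1,1}$ in two steps, and on $\mathcal P_{k,1}$ in $O(k)$ steps. The construction of Lemma \ref{reduce} extends these orders to all agents covered by Theorem \ref{t2}.

Now suppose that only a global bound $d\ge2$ is known. By \eqref{product}, any protocol with $M(d)\le2$ needs at least $d/48$ steps on $\mathcal P_{1,1}$. The constant gain $1/(2d)$ has $M(d)=1$ and needs $O(d)$ steps. On this network, adaptation improves on that gain by at most a constant factor.

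\subsection{Undirected rings}

The undirected ring with unit weights has in-degree $2$ and the eigenvalue $2-2\cos(2\pi/N)$. By \eqref{product}, every protocol with $M(4)<\infty$ needs at least a constant times $N^2/M(4)$ steps on it. On undirected graphs, linear time is possible when the size of the network is known approximately \cite{olshevsky}. Within the class \eqref{protocol}, such an acceleration forces an overshoot of at least order $N$ on some directed network with in-degrees at most $4$.

\subsection{Directed paths}

Theorems \ref{t3} and \ref{t4} give the following optimal orders for unit-free protocols.
\[
\begin{array}{l|l}
W(d)&T(\mathcal P_{k,1},1/2)\\\hline
d^{\alpha}&\text{no solution of Problem \ref{p2}}\\
d^{\ln d}&k\,e^{k/4}\\
\exp(d^\alpha-1),\ \alpha>0&k^{1+1/\alpha}\\
\exp(e^d-e)&k\ln(k+1)
\end{array}
\]

For comparison, consider the diminishing gain $u_i(t)=-\zeta_i(t)/(t+1)$. On $\mathcal P_{1,d}$ with integer $d$, it gives $\Delta(t)/\Delta(0)=\binom{d-1}t$. Hence $M(d)\ge2^{d-1}/d$.

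On $\mathcal P_{k,1}$ with $x(0)=(0,1,\ldots,1)$, the states stay ordered and their sum decreases by at most $1/(t+1)$ in step $t$. Thus $k(1-x_k(t))\le1+\ln t$, and halving the disagreement takes at least $e^{k/2-1}$ steps. Theorem \ref{t4} with $W(d)=e^{(d-1)/2}$ gives an overshoot of smaller order and needs only $O(k^2)$ steps.

\section{Conclusion}

We have given necessary and sufficient conditions for scale-free state synchronization of discrete-time agents without local bounds and with a prescribed overshoot. For stabilizable, detectable and neutrally stable agents that are not asymptotically stable, the least overshoot grows linearly in the in-degree. For unit-free protocols it must grow faster than every polynomial, and its growth determines the optimal settling time on directed paths up to a constant factor.

The lower bounds use that all agents run the same deterministic protocol, so they do not cover randomized protocols or agents with distinct labels. The matching protocols use a common clock and probes whose size tends to zero. They show that the bounds are sharp, and we make no claim about their behavior under measurement noise.

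\end{document}
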